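# A COUNTING PROOF OF THE VARIANCE BOUNDS FOR TAIL-AVERAGED SGD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The variance of tail-averaged stochastic gradient descent (SGD) in least squares has one part due to label noise and another due to random sample Hessians. Anonymous (2026) determined both parts, up to constants, for arbitrary trace-class noise. We give a shorter proof of that theorem. In each eigendirection the variance is a positive sum over triples of times, and counting the triples in one box gives both lower bounds at once. The argument needs no readout kernel, no case analysis across spectral regimes, and no separate treatment of the kernel during warmup. It also weakens the warmup hypothesis, so that full averaging is covered. Independently, we reprove the accompanying heavy-ball theorems without characteristic roots and extend them to tail averaging.

## 1 INTRODUCTION

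Iterate averaging reduces the noise of stochastic approximation (Polyak & Juditsky, 1992). In least squares its effect depends on the eigendirection. A run of length $T$ that discards $S$ iterates and averages the remaining $M$ has two spectral cutoffs, at $1/(\eta T)$ and $1/(\eta M)$, where $\eta$ is the stepsize (Zou et al., 2021).

Most analyses assume that the noise covariance $\Sigma$ is bounded by a multiple of the feature covariance $H$ (Jain et al., 2017; Zou et al., 2021; Meterez et al., 2025; Zhao et al., 2026). Anonymous (2026), called the *source paper* below, removes this assumption. Its main result, Theorem 4.4, shows that after a warmup the variance satisfies
$$V_{S,M}\asymp \mathcal G_{T,M}(\Sigma)+\eta\operatorname{tr}(\Sigma)\,\mathcal G_{T,M}(H),$$
where $\mathcal G_{T,M}$ is a spectral sum with the two cutoffs above. The second term measures feedback through the sample Hessians.

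That proof computes the averaging kernel in two pieces and estimates each from both sides. It then compares the pieces in three spectral regimes, with subcases according to the sizes of $S$ and $M$. A further monotonicity and shift argument shows that enough kernel mass remains after the warmup. One may therefore ask:

> *Is there a single estimate that covers every spectral regime and also accounts for the warmup?*

There is. The variance sums over three times: one when noise enters and two when it is observed. These times are determined by three gaps, whose effective ranges are $M$, $\min\{M,1/(\eta\lambda)\}$ and $\min\{T,1/(\eta\lambda)\}$. The two-cutoff formula is, up to normalization, the product of these lengths. If each gap is restricted to an eighth of its range, every term has weight at least $1/2$ and its noise enters in the second half of the run.

The paper makes three contributions.

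- **A simpler proof of the main theorem.** One counting lemma replaces the kernel computation, the regime analysis and the shift argument. Appendix C contains the whole proof and uses no external result.
- **A weaker warmup hypothesis.** The condition $S\ge2k_0$ becomes $S+M>2k_0$, where $k_0$ is the warmup index. The same proof gives matching bounds before warmup.
- **Heavy-ball bounds without root analysis.** We recover the source paper's momentum theorems and prove a tail-averaging formula that it leaves open. The main theorem does not depend on this part.

## 2 PRELIMINARIES

The model and hypotheses are those of the source paper.

### 2.1 Problem setting and assumptions

Let $x$ be a random vector in a separable Hilbert space, and let $\varepsilon$ be the residual at a least-squares minimizer, so that $\mathbb E[\varepsilon x]=0$. Put $H=\mathbb E[x\otimes x]$ and $\Sigma=\mathbb E[\varepsilon^2x\otimes x]$. The operator $H$ is trace class, with orthonormal eigenbasis $(u_i)$ and eigenvalues $\lambda_1\ge\lambda_2\ge\dots>0$. We write $Q_{ii}=\langle u_i,Qu_i\rangle$. The residual may depend on $x$, and $\Sigma$ need not commute with $H$.

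For trace-class $C\succeq0$, let
$$\mathcal M(C)=\mathbb E[(x\otimes x)C(x\otimes x)],\qquad \mathcal N(C)=\mathbb E[(x\otimes x-H)C(x\otimes x-H)]=\mathcal M(C)-HCH.$$

**Assumption 2.1 (Fourth moments).** There are $\psi<\infty$ and $\beta\ge0$ such that, for all such $C$,
$$\mathcal M(C)\preceq\psi\operatorname{tr}(HC)H,\qquad \mathcal N(C)\succeq\beta\operatorname{tr}(HC)H.$$

The second inequality always holds with $\beta=0$. The source paper's lower comparison is the case $\beta>0$.

**Assumption 2.2 (Noise and stability).** We have $0<\operatorname{tr}(\Sigma)<\infty$, $0<\eta\lambda_1<1$, and
$$m:=\psi\sum_i\frac{\eta\lambda_i}{2-\eta\lambda_i}<1.$$

### 2.2 The noise process and its tail average

For independent copies $(x_t,\varepsilon_t)$ of $(x,\varepsilon)$, the noise process of SGD is
$$v_{t+1}=(I-\eta\,x_t\otimes x_t)v_t+\eta\varepsilon_tx_t,\qquad v_0=0.$$
Write $v_{i,t}=\langle u_i,v_t\rangle$, $C_t=\mathbb E[v_t\otimes v_t]$ and $r_t=\operatorname{tr}(HC_t)$. For integers $S\ge0$ and $M\ge1$, set $T=S+M$ and
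$$V_{S,M}=\frac12\,\mathbb E\Big\|\frac1M\sum_{t=S}^{T-1}v_t\Big\|_H^2=\frac1{2M^2}\sum_i\lambda_i\sum_{s,t=S}^{T-1}\mathbb E[v_{i,s}v_{i,t}].\tag{2.1}$$

### 2.3 Spectral cutoffs and warmup

Let $k^*=\max\{i:\eta\lambda_i\ge1/M\}$ and $k^\dagger=\max\{i:\eta\lambda_i\ge1/T\}$, with $\max\emptyset=0$. The two-cutoff functional is
$$\mathcal G_{T,M}(Q)=\frac1M\sum_{i\le k^*}\frac{Q_{ii}}{\lambda_i}+\eta\sum_{k^*<i\le k^\dagger}Q_{ii}+\eta^2T\sum_{i>k^\dagger}\lambda_iQ_{ii}.$$
Term by term, this is the same as
$$\mathcal G_{T,M}(Q)=\eta^2\sum_i\lambda_iQ_{ii}\,\gamma(\eta\lambda_i),\qquad \gamma(\delta):=\frac{\min\{M,1/\delta\}\,\min\{T,1/\delta\}}{M}.\tag{2.2}$$

With $a_i=1-\eta\lambda_i$, define
$$d_t=\eta^2\sum_i\lambda_i\Sigma_{ii}\sum_{j=0}^{t-1}a_i^{2j}=\eta\sum_i\frac{\Sigma_{ii}(1-a_i^{2t})}{2-\eta\lambda_i}.$$
This sequence increases to a limit $d_\infty$ between $\eta\operatorname{tr}(\Sigma)/2$ and $\eta\operatorname{tr}(\Sigma)$. The warmup index $k_0$ is the least $t$ with $d_t\ge d_\infty/2$, which restates Eq. (3.4) of the source paper. Hence
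$$d_t\le\eta\operatorname{tr}(\Sigma)\ \text{ for all }t,\qquad d_t\ge\eta\operatorname{tr}(\Sigma)/4\ \text{ for }t\ge k_0.\tag{2.3}$$

## 3 TIME TRIPLES AND FEEDBACK

Define the innovations and their directional variances by
$$\xi_k=(H-x_{k-1}\otimes x_{k-1})v_{k-1}+\varepsilon_{k-1}x_{k-1},\qquad \omega_{i,k}=\mathbb E\langle u_i,\xi_k\rangle^2.$$
We start from a standard expansion.

**Proposition 3.1 (Covariance of two iterates).** *Under Assumptions 2.1 and 2.2,*
$$\mathbb E[v_{i,s}v_{i,t}]=\eta^2\sum_{k=1}^{\min(s,t)}a_i^{s+t-2k}\omega_{i,k},\tag{3.1}$$
$$\Sigma_{ii}+\beta\lambda_ir_{k-1}\le\omega_{i,k}\le\Sigma_{ii}+\psi\lambda_ir_{k-1},\tag{3.2}$$
$$d_t\le r_t\le d_t/(1-m).\tag{3.3}$$

Substituting (3.1) into (2.1) gives a sum over triples $(k,s,t)$. The next lemma estimates it.

**Lemma 3.2 (Box estimate).** *Let $T\ge2$, $0<\delta<1$, $a=1-\delta$, and $\omega_1,\dots,\omega_{T-1}\ge0$. Then*
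$$2^{-10}\,\gamma(\delta)\min_{T/2\le k<T}\omega_k\ \le\ \frac1{M^2}\sum_{s,t=S}^{T-1}\ \sum_{k=1}^{\min(s,t)}a^{s+t-2k}\omega_k\ \le\ \gamma(\delta)\max_{1\le k<T}\omega_k.$$

*Remark 3.3.* The minimum involves only the second half of the run. It therefore detects the feedback, which starts at zero, as well as the direct noise. Taking $\omega_k\equiv1$ recovers the three-regime filter estimate, Lemma 4.1 of the source paper.

## 4 MAIN RESULTS

### 4.1 Tail averaging under trace-class noise

**Theorem 4.1 (Variance of tail-averaged SGD).** *Under Assumptions 2.1 and 2.2, for all $S\ge0$ and $M\ge1$ with $T\ge2$,*
$$2^{-11}\,\mathcal G_{T,M}(\Sigma)\le V_{S,M}\le\frac12\Big[\mathcal G_{T,M}(\Sigma)+\frac{\psi}{1-m}\,\eta\operatorname{tr}(\Sigma)\,\mathcal G_{T,M}(H)\Big].$$
*If $T>2k_0$, and in particular if $S\ge2k_0$, then also*
$$V_{S,M}\ge2^{-11}\Big[\mathcal G_{T,M}(\Sigma)+\frac\beta4\,\eta\operatorname{tr}(\Sigma)\,\mathcal G_{T,M}(H)\Big].$$

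*Remark 4.2 (Strength of the statement).* This gives all three assertions of the source paper's Theorem 4.4, with constants depending only on $\beta$, $\psi$ and $1-m$. The restriction $T\ge2$ is needed there as well, and appears in its Lemma 4.1. For $T=1$ the output is $v_0=0$, so the upper bound is trivial and no positive lower bound holds.

*Remark 4.3 (What is simplified).* Proposition 3.1 contains the facts that the two proofs share. The remaining steps compare as follows.

| Step in the source paper | Present proof |
|---|---|
| Closed-form kernels before and inside the window (F.1) | Not needed |
| Two-sided estimates of each piece, with $M=1$ separate (F.2) | Two geometric sums and one box |
| Comparison in three regimes, with subcases $S\ge M$ and $S<M$ (F.2) | Not needed |
| Monotonicity and shifting of the kernel mass (E.1) | Not needed |

### 4.2 Bounds before warmup

Keeping $d_t$ in place of the estimates (2.3) removes the warmup condition altogether.

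**Corollary 4.4 (Matching bounds at every horizon).** *Under Assumptions 2.1 and 2.2 with $\beta>0$, for every $T\ge2$,*
$$V_{S,M}\asymp\mathcal G_{T,M}(\Sigma)+d_{T-2}\,\mathcal G_{T,M}(H),$$
*with constants depending only on $\beta$, $\psi$ and $1-m$.*

## 5 HEAVY-BALL SGD

With momentum the response can change sign, so we cannot discard terms of a triple sum. It is still enough to use the second half of the run, and a test sequence supported there takes the place of the box.

### 5.1 Dynamics and feedback closure

Fix $0\le\mu<1$, and put $\tau=1-\mu$ and $\nu=\eta/\tau$. In this section
$$v_{t+1}=\big((1+\mu)I-\eta\,x_t\otimes x_t\big)v_t-\mu v_{t-1}+\eta\varepsilon_tx_t,\qquad v_0=v_{-1}=0.$$
We assume Assumption 2.1, $0<\operatorname{tr}(\Sigma)<\infty$, and $\psi\nu\operatorname{tr}(H)<2$. The impulse response is given by $g_{i,-1}=0$, $g_{i,0}=1$ and
$$g_{i,t+1}=(1+\mu-\eta\lambda_i)g_{i,t}-\mu g_{i,t-1}.$$
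Following the source paper, set
$$L_i=\sum_{t\ge0}g_{i,t}^2,\quad \ell_i=(\eta\lambda_i)^2L_i,\quad \Delta_*=1-\psi\sum_i\frac{\ell_i}{1+\ell_i},\quad q_*=\sum_i\frac{\ell_i}{1+\ell_i}\frac{\Sigma_{ii}}{\lambda_i}.$$
For deterministic weights $\alpha_0,\dots,\alpha_{T-1}$, let $V^{\rm hb}_\alpha=\frac12\mathbb E\|\sum_t\alpha_tv_t\|_H^2$ and
$$K_{i,k}=\sum_{t=k}^{T-1}\alpha_tg_{i,t-k},\qquad \mathcal F^{\rm hb}_\alpha(Q)=\frac{\eta^2}2\sum_i\lambda_iQ_{ii}\sum_{k=1}^{T-1}K_{i,k}^2.$$

**Theorem 5.1 (Feedback closure; Theorem 5.1 of the source paper).** *We have $\Delta_*>0$ and*
$$\mathcal F^{\rm hb}_\alpha(\Sigma)\le V^{\rm hb}_\alpha\le\mathcal F^{\rm hb}_\alpha\Big(\Sigma+\frac{\psi q_*}{\Delta_*}H\Big).$$
*If $\Sigma\preceq\sigma^2H$, the right side is at most $\sigma^2\mathcal F^{\rm hb}_\alpha(H)/\Delta_*$.*

### 5.2 Full and tail averaging

Now take $\alpha_t=1/M$ for $S\le t<T$ and $\alpha_t=0$ otherwise. In the next lemma we fix one direction and drop its index.

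**Lemma 5.2 (Heavy-ball filter).** *Suppose $0<\delta:=\nu\lambda<2$, $T\ge2$ and $M\tau\ge1$. Then*
$$\frac{\gamma(\delta)}{492^2}\le\tau^2\sum_{T/2\le k<T}K_k^2\le\tau^2\sum_{k=1}^{T-1}K_k^2\le8(1+\ell)\gamma(\delta).$$
*For $S=0$ the factor $1+\ell$ can be omitted.*

Let $\mathcal G^\nu_{T,M}$ be (2.2) with $\nu$ in place of $\eta$. Put $d^{\rm hb}_t=\eta^2\sum_i\lambda_i\Sigma_{ii}\sum_{j<t}g_{i,j}^2$, and let $k_0^{\rm hb}$ be the least $t$ with $d_t^{\rm hb}\ge d_\infty^{\rm hb}/2$.

**Theorem 5.3 (Tail-averaged heavy-ball).** *If $\beta>0$, $M\tau\ge1$ and $T>2k_0^{\rm hb}$, then*
$$V^{\rm hb}_\alpha\asymp\mathcal G^\nu_{T,M}(\Sigma)+\nu\operatorname{tr}(\Sigma)\,\mathcal G^\nu_{T,M}(H),$$
*with constants depending only on $\beta$, $\psi$ and a lower bound for $\Delta_*$.*

*Remark 5.4.* For $S=0$, Lemma 5.2 gives $(\eta\lambda)^2\sum_kK_k^2\asymp\min\{T^{-1},T\delta^2\}$, and hence $\mathcal F_\alpha^{\rm hb}\asymp\mathcal G^\nu_{T,T}$, with universal constants. We thus recover Theorem 5.4 and Corollary 5.3 of the source paper, with $T\tau\ge1$ in place of $T\tau\ge64$ and $T\tau\ge256$. For windows with $M\tau\ge1$, the case $S>0$ supplies the two-cutoff formula left open in its Appendix K.

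## 6 CONCLUSION

The two-cutoff formula for tail-averaged SGD counts the time triples that carry appreciable weight. A constant fraction of them lie in a box in the second half of the run, and this one fact gives both the direct and the feedback lower bounds. For heavy-ball, a test sequence on the same time interval serves the same purpose.

## A NOTATION

| Symbol | Meaning |
|---|---|
| $S,\ M,\ T$ | Discarded iterates, averaged iterates, and their sum |
| $\xi_k,\ \omega_{i,k}$ | Innovation and its variance in direction $i$ |
| $r_t,\ d_t$ | $\mathbb E\lVert v_t\rVert_H^2$ and its direct-noise part |
| $\gamma,\ \mathcal G_{T,M}$ | Directional weight and its spectral sum |
| $g_{i,t},\ K_{i,k}$ | Heavy-ball impulse response and readout kernel |

## B RELATED WORK

**Tail-averaged SGD.** The two cutoffs are due to Zou et al. (2021), whose lower bounds concern well-specified noise. Meterez et al. (2025) simplify the upper bounds by tracking only diagonal covariance entries, working with Gaussian data. They do not prove lower bounds. Zhao et al. (2026) sharpen the dependence on initialization and prove lower bounds for independent noise, $M\ge2$ and $\eta\lambda_1\le1/2$. In these lower bounds $\Sigma=\sigma^2H$, so under Assumption 2.2 the label-noise feedback is dominated by the direct term. To our knowledge, the source paper has the only earlier proof for general trace-class $\Sigma$.

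**Ideas used in the SGD proof.** Expanding an average into covariances of pairs of iterates is standard (Jain et al., 2017; Zou et al., 2021). The pair-midpoint identity of Zhao et al. (2026) is a closely related expansion. Upper bounds by a product of two geometric sums appear in Zou et al. (2021) and Meterez et al. (2025). The innovations and the induction behind (3.3) are as in the source paper; see also Wan & Fang (2026). What we add is the lower half of Lemma 3.2 and its simultaneous use for both variance terms.

**Ideas used for momentum.** Retaining the negative term $-HCH$ is an idea of the source paper, which also uses the sequence $\phi_t$ and the lag-one identity in Appendix D.1. We combine the negative term with monotonicity of the covariance, observed for SGD by Jain et al. (2017). Our Lyapunov function is a quadratic instance of the shifted-iterate method of Ghadimi et al. (2014). Bounding a norm from below with a test sequence is the usual duality argument. Suvorikova et al. (2026) give exact finite-window formulas for momentum with additive noise.

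## C PROOFS FOR SGD

### C.1 Proof of Proposition 3.1

Since $\operatorname{tr}\mathcal M(C)\le\psi\operatorname{tr}(HC)\operatorname{tr}(H)$, induction shows that all $v_k$ and $\xi_k$ are square integrable. Each $\xi_k$ has mean zero given the past, so the innovations are centered and mutually uncorrelated. From $v_k=(I-\eta H)v_{k-1}+\eta\xi_k$ we obtain
$$v_{i,t}=\eta\sum_{k=1}^ta_i^{t-k}\langle u_i,\xi_k\rangle.$$
This gives (3.1) and $\mathbb Ev_t=0$.

The cross terms in $\xi_k\otimes\xi_k$ are linear in $v_{k-1}$, which is centered and independent of $(x_{k-1},\varepsilon_{k-1})$. Therefore
$$\mathbb E[\xi_k\otimes\xi_k]=\Sigma+\mathcal N(C_{k-1}).\tag{C.1}$$
Assumption 2.1 and $\mathcal N(C)\preceq\mathcal M(C)$ give (3.2).

Finally, put $s=t\ge1$ in (3.1), multiply by $\lambda_i$, and sum over $i$. Since $\psi\eta^2\sum_i\lambda_i^2/(1-a_i^2)=m$, (3.2) yields
$$d_t\le r_t\le d_t+m\max_{j<t}r_j.$$
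As $r_0=d_0=0$ and $d_t$ increases, (3.3) follows by induction. ∎

### C.2 Proof of Lemma 3.2

*Upper bound.* Write the weight as $a^{t-k}a^{s-k}$. For fixed $s$ and $k$, the sum of $a^{t-k}$ over the times $t\ge k$ in the window is at most $\min\{M,1/\delta\}$. The sum of $a^{s-k}$ over $k$ is then at most $\min\{T,1/\delta\}$, and $s$ takes $M$ values. The total weight is thus at most $M^2\gamma(\delta)$.

*Lower bound.* Put $t=T-1-j_1$, $s=t-j_2$ and $k=s-j_3$, where the integer gaps range over the box
$$0\le j_1<\frac M8,\qquad 0\le j_2<\frac{\min\{M,1/\delta\}}8,\qquad 0\le j_3<\frac{\min\{T,1/\delta\}}8.$$

- An interval $[0,A)$ contains at least $A$ integers. The box therefore gives at least $M^2\gamma(\delta)/512$ distinct triples.
- Since $j_1+j_2\le M-1$, both $s$ and $t$ lie in the window. Each gap satisfies $8j\le T-1$, so $k\ge5(T-1)/8>(T-1)/2$. As $k$ is an integer, $k\ge T/2\ge1$.
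- By Bernoulli's inequality, $a^{s+t-2k}=a^{j_2+2j_3}\ge1-\delta(j_2+2j_3)>1/2$.

All other terms of the sum are nonnegative, and the lower bound follows. ∎

### C.3 Proof of Theorem 4.1 and Corollary 4.4

Let $n=\lceil T/2\rceil-1$. By (3.2) and (3.3),
$$\min_{T/2\le k<T}\omega_{i,k}\ge\Sigma_{ii}+\beta d_n\lambda_i,\qquad \max_{1\le k<T}\omega_{i,k}\le\Sigma_{ii}+\frac{\psi d_{T-2}}{1-m}\lambda_i.$$
Insert (3.1) into (2.1) and apply Lemma 3.2 in each direction. By (2.2),
$$2^{-11}\big[\mathcal G_{T,M}(\Sigma)+\beta d_n\mathcal G_{T,M}(H)\big]\le V_{S,M}\le\frac12\Big[\mathcal G_{T,M}(\Sigma)+\frac{\psi d_{T-2}}{1-m}\mathcal G_{T,M}(H)\Big].$$
The theorem follows from (2.3), because $T>2k_0$ implies $n\ge k_0$. For the corollary, the inequality $1-a^{4n}\le2(1-a^{2n})$ gives $d_{T-2}\le d_{2n}\le2d_n$. ∎

## D HEAVY-BALL PROOFS

Define $C_t$, $r_t$, $\xi_k$ and $\omega_{i,k}$ as before, now for the heavy-ball process. Then $v_{i,t}=\eta\sum_{k=1}^tg_{i,t-k}\langle u_i,\xi_k\rangle$. The proofs of (C.1) and (3.2) are unchanged, and orthogonality gives
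$$V_\alpha^{\rm hb}=\frac{\eta^2}2\sum_i\lambda_i\sum_{k=1}^{T-1}K_{i,k}^2\,\omega_{i,k}.\tag{D.1}$$
Taking $C=u_1\otimes u_1$ in $HCH\preceq\psi\operatorname{tr}(HC)H$ shows that $\psi\ge1$. Hence $\nu\lambda_i<2$ for every $i$.

### D.1 Impulse-response estimates

Fix a direction, and write $b=\eta\lambda=\tau\delta<2\tau$ and $\phi_t=g_t-\mu g_{t-1}$. The recursion reads $\phi_{t+1}=\phi_t-bg_t$. For $W_t=\phi_t^2+\mu bg_{t-1}^2$, expanding the squares gives
$$W_t-W_{t+1}=b(2\tau-b)g_t^2+\mu b(g_t-g_{t-1})^2\ge0.$$
Since $W_0=1$, we get $L<\infty$ and $|\phi_t|\le1$. Induction in $g_t=\phi_t+\mu g_{t-1}$ then gives $|g_t|\le1/\tau$.

Let $L'=\sum_{t\ge0}g_tg_{t-1}$ and $D=\sum_{t\ge0}(g_t-g_{t-1})^2=2(L-L')$. As $g_t\to0$, also $W_t\to0$, and summing the identity gives
$$1=2\tau bL-b^2L+\mu bD.$$
Multiplying the recursion for $g_{t+1}$ by $g_t$ and summing gives $(1+\mu)L'=(1+\mu-b)L$. Thus $\mu D=2\mu bL/(1+\mu)\le bL$, and so
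$$1\le2\tau bL\le1+\ell,\qquad \sum_{t\ge0}\phi_t^2=\tau^2L+\mu D\le\frac{1+\ell}2\Big(\frac1\delta+\frac1\tau\Big).\tag{D.2}$$
In particular $\ell/(1+\ell)\le\delta/2$. Summing over directions,
$$\Delta_*\ge1-\frac{\psi\nu\operatorname{tr}(H)}2>0,\qquad q_*\le\frac{\nu\operatorname{tr}(\Sigma)}2.\tag{D.3}$$

### D.2 Proof of Theorem 5.1

Let $G_j$ be the diagonal operator with entries $g_{i,j}$. By (C.1),
$$C_t=\eta^2\sum_{j=0}^{t-1}G_j\big(\Sigma+\mathcal N(C_{t-1-j})\big)G_j.$$
The map $\mathcal N$ preserves the semidefinite order, so termwise comparison and induction give $C_t\preceq C_{t+1}$. Hence $\omega_{i,k}$ is nondecreasing in $k$, and
$$(C_t)_{ii}\le\eta^2L_i\,\omega_{i,t+1}\le\eta^2L_i\big(\Sigma_{ii}+\psi\lambda_ir_t-\lambda_i^2(C_t)_{ii}\big).$$
Rearranging,
$$\lambda_i(C_t)_{ii}\le\frac{\ell_i}{1+\ell_i}\Big(\frac{\Sigma_{ii}}{\lambda_i}+\psi r_t\Big).$$
Summing over $i$ gives $r_t\le q_*+(1-\Delta_*)r_t$. Since $r_t$ is finite, $r_t\le q_*/\Delta_*$. Both bounds now follow from (D.1) and (3.2).

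If $\Sigma\preceq\sigma^2H$, then $\psi q_*\le\sigma^2(1-\Delta_*)$, which gives the last assertion. ∎

### D.3 Proof of Lemma 5.2

*Upper bound.* Note that $\gamma(\delta)=\min\{T,\,1/\delta,\,1/(M\delta^2)\}$, and that the third entry matters only when $M\delta\ge1$. The bound $|g_t|\le1/\tau$ gives $\tau^2\sum_kK_k^2\le T$. Jensen's inequality and (D.2) give $\tau^2\sum_kK_k^2\le\tau^2L\le(1+\ell)/(2\delta)$.

Telescoping gives $MbK_k=\phi_{(S-k)_+}-\phi_{T-k}$. The indices $k\ge S$ contribute at most $4M$ to $\sum_k(MbK_k)^2$. The indices $k<S$ contribute at most $4\sum_t\phi_t^2$. By (D.2) and $M\tau\ge1$, this is at most $4(1+\ell)M$ when $M\delta\ge1$. In that case
$$\tau^2\sum_kK_k^2\le\frac{8(1+\ell)}{M\delta^2}.$$
If $S=0$, there are no indices $k<S$ and $\gamma(\delta)=\min\{T,1/(T\delta^2)\}$, so the factor $1+\ell$ is not needed.

*Lower bound.* Let $N$ be the real number in $[M,T]$ closest to $1/\delta$, so that $\gamma(\delta)=N/\max\{1,N\delta\}^2$. Put $n=\lceil N/4\rceil$. Then $n\le N$, and $n\le\lceil T/4\rceil\le T/2$. For $-1\le t<T$ and $1\le k<T$, define
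$$f_t=\Big(\frac{(t-T+1+n)_+}{n}\Big)^2,\qquad e_k=\tau(f_k-f_{k-1})+\mu(f_k-2f_{k-1}+f_{k-2})+bf_{k-1}.$$
We have $f_0=f_{-1}=0$ and $f_k=(1+\mu-b)f_{k-1}-\mu f_{k-2}+e_k$. Hence $f_t=\sum_{k=1}^tg_{t-k}e_k$, and
$$\sum_kK_ke_k=\frac1M\sum_{t=S}^{T-1}f_t\ge\frac1{12}.$$
The inequality holds because the last $\min\{n,M\}\ge M/4$ values of $f$ have mean at least $n^{-3}\sum_{j=1}^nj^2\ge1/3$.

The sequence $e_k$ vanishes outside the $n$ indices $T-n\le k<T$, all of which are at least $T/2$. Since $N\tau\ge1$,
$$|e_k|\le\frac{2\tau}n+\frac2{n^2}+b\le\frac{\tau(40+N\delta)}N\le\frac{41\tau\max\{1,N\delta\}}N.$$
Thus $\sum_ke_k^2\le41^2\tau^2/\gamma(\delta)$. The Cauchy–Schwarz inequality gives the claim, since $12\cdot41=492$. ∎

### D.4 Proof of Theorem 5.3

For every $i$ we have $1/(1+\ell_i)=1-\ell_i/(1+\ell_i)\ge\Delta_*$. Lemma 5.2 therefore gives $\mathcal F_\alpha^{\rm hb}(Q)\le4\,\mathcal G^\nu_{T,M}(Q)/\Delta_*$ for $Q\succeq0$. The upper bound follows from Theorem 5.1 and (D.3).

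By (D.2),
$$\frac{\nu\operatorname{tr}(\Sigma)}2\le d_\infty^{\rm hb}\le\frac{\nu\operatorname{tr}(\Sigma)}{2\Delta_*},$$
so $1\le k_0^{\rm hb}<\infty$. If $k\ge T/2>k_0^{\rm hb}$, then $r_{k-1}\ge d^{\rm hb}_{k-1}\ge\nu\operatorname{tr}(\Sigma)/4$. Hence $\omega_{i,k}\ge\Sigma_{ii}+\beta\nu\operatorname{tr}(\Sigma)\lambda_i/4$. Keeping only these $k$ in (D.1) and applying Lemma 5.2 gives the lower bound. ∎

## E LIMITATIONS AND FUTURE DIRECTIONS

The numerical constants in the lower bounds were chosen to keep the proofs short and are far from optimal. We bypass the source paper's intermediate Theorem 3.3, so we do not recover its constant $\beta/8$ relative to the exact filter. Like the theorem it reproves, our main result concerns the noise process and does not address initialization error. For heavy-ball, windows shorter than the momentum time scale $1/(1-\mu)$ are not covered by Theorem 5.3.
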